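# How Far Partial Optimality by Pruning Can Be Improved in a Dense Planted Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partial optimality for MAP-inference in a fully connected binary graphical model: the posterior of Gaussian $\mathbb Z_2$-synchronization with node observations. The model has $n\to\infty$ variables and signal-to-noise ratio $c\log n$, where $0<c<2$. We prove that the pruning criterion of Swoboda et al. has a sharp threshold at $c=1$. For $c<1$, with high probability no nonempty proper set of variables satisfies it, whatever relaxation or reparametrization is used. Nor can any nontrivial node-wise improving mapping be verified over the local polytope strengthened by a semidefinite constraint. A different polynomial time criterion, however, certifies all but $o(n)$ variables with high probability for every $c>1/2$. If the noisy planted sparse vector problem is hard, then for $c<1/2$ no polynomial time method certifies even two variables with non-negligible probability. In this model and under this assumption, the signal needed by pruning can thus be reduced by a factor of exactly two.

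## 1 Introduction

A partial optimality method labels some variables of an energy minimization problem and proves that these labels belong to a global optimum. Swoboda, Shekhovtsov, Kappes, Schnörr and Savchynskyy [1] do so by replacing the unlabeled nodes with worst-case boundary potentials and pruning the labeled set until it passes a test. They show that pruning is optimal for this test. They also emphasize that any convex relaxation may be used and that dense graphs are admissible.

This leaves two questions. How much can be gained by tightening the relaxation, up to exact inference? And how much can be gained by abandoning boundary potentials for an arbitrary polynomial time criterion? We answer both for a standard dense random model, the second under a hardness assumption.

### 1.1 Related Work

**(i) Improving mappings.** Shekhovtsov [4] showed that roof duality [2], dead-end elimination [3] and pruning all construct node-wise improving mappings. The algorithm of [5] finds the best such mapping of subset-to-one type for a given relaxation and test labeling. These optimality results compare methods within one framework. Block stability [6] gives sufficient conditions for a relaxed solution to be persistent. We are not aware of a published threshold for these criteria in a dense random model, or of a comparison with all polynomial time methods.

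**(ii) Planted models.** For $\mathbb Z_2$-synchronization without node observations, the semidefinite relaxation certifies the whole optimum when $c>2$ [7]. Bandeira [8] formalized algorithms that succeed on typical inputs and never issue a false certificate. We impose this requirement on individual variables, in the range $c<2$ where the optimum differs from the planted labeling.

**Sparse vectors.** Diakonikolas, Hopkins, Pensia and Tiegel [9] certify sparse singular values of Gaussian matrices almost up to the conjectured computational limit of Mao and Wein [10]. Our Lemma 6 is a variant of their bound for one explicit semidefinite program. Its proof rearranges tensor indices as in [16].

**Other techniques.** Hardness of certification through an undetectable planted solution follows the approach of [11]. Lemma 4 is an isolation argument as in [12], and the shift in Theorem 1(i) resembles the injection of [13]. Lemma 5 adapts the count of metastable states in [14]. Projected power iterations and leave-one-out arguments are standard in synchronization [15].

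### 1.2 Contribution and Organization

Table 1 summarizes the results. Only the starred entry is conditional.

| Criterion | $0<c<\frac12$ | $\frac12<c<1$ | $1<c<2$ |
|---|---|---|---|
| Test of [1], exact inference | no nonempty proper set | no nonempty proper set | $n-o(n)$ |
| Improving mappings [4, 5], LP + SDP | $0$ | $0$ | $n-o(n)$ |
| **Any polynomial time method** | **at most 1**\* | $\boldsymbol{n-o(n)}$ | $\boldsymbol{n-o(n)}$ |

*Table 1: Variables that can be certified, with high probability, in the model of Section 2.*

The thresholds can be understood as follows. About $n^{1-c/2}$ variables are nearly undecided, and one unlabeled node perturbs each of them by about $n^{-1/2}$. For $c<1$, leaving out a single node therefore starts an avalanche of pruning. Our criterion instead proves that the optimum lies within Hamming distance about $n^{1-c}$ of a known labeling. So few flips cannot overturn a typical variable if $c>1/2$.

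**Organization.** Sections 2 and 3 define the model and the known criteria. Section 4 collects estimates on the optimum. Section 5 establishes the limit of pruning, Section 6 gives the new algorithm, and Section 7 proves the matching conditional lower bound.

## 2 MAP-Inference Problem

Let $V=\{1,\dots,n\}$, fix $c\in(0,2)$ and put $\lambda=\sqrt{c\log n}$. A uniformly random $z\in\{\pm1\}^V$ is observed through
$$Y_u=z_u+W_u,\qquad Y_{uv}=\lambda z_uz_v/\sqrt n+W_{uv}\quad(u<v),$$
with independent standard Gaussian noise. Up to scaling and a constant, the negative log-posterior is
$$E(x)=-b^\top x-\tfrac12x^\top Jx,\qquad b_u=Y_u/\lambda,\quad J_{uv}=J_{vu}=Y_{uv}/\sqrt n,\quad J_{uu}=0 .$$
Its minimizer $x^*\in\{\pm1\}^V$ is almost surely unique. By renaming labels we assume $z=\mathbf 1$ in the analysis.

The *field* of a labeling $y$ is $f(y)=b+Jy$. The *stability* of a node is $s_u(y)=y_uf_u(y)$, and $s_{(j)}(y)$ is the $j$-th smallest stability. Put $J^y_{uv}=y_uy_vJ_{uv}$. If $x$ differs from $y$ exactly on $S$, then
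$$E(x)-E(y)=2\sum_{u\in S}s_u(y)-2\,\mathbf 1_S^\top J^y\mathbf 1_S .\tag{2.1}$$
We write $s^*=s(x^*)\ge0$ and $J^*=J^{x^*}$.

Let $\Lambda^+$ be the local polytope intersected with the standard semidefinite relaxation. Relative to any labeling $y$, its points are the symmetric matrices $Z$, with diagonal $p$, that satisfy
$$\max(0,p_u+p_v-1)\le Z_{uv}\le p_u,\qquad Z\succeq pp^\top .$$
Here $Z_{uv}$ is the relaxed indicator that both $u$ and $v$ deviate from $y$. The relaxed energy is $E(y)+2\langle\operatorname{Diag}s(y)-J^y,Z\rangle$.

**Notation.** *High probability* means $1-o(1)$, and *very high probability* means $1-n^{-\omega(1)}$. The symbol $\tilde O$ hides powers of $\log n$. The letter $\nu$ denotes a quantity $n^{1-c/2+o(1)}$ that may change from line to line. We write $\operatorname{dist}$ for Hamming distance, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

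## 3 Persistency

A labeling $y$ of $A\subset V$ is *persistent* if it extends to a minimizer. An algorithm is *sound* if its output is persistent on every input. Put $B=V\setminus A$ and $r_u=\sum_{v\in B}|J_{uv}|$, and let $E_A$ be the sum of the terms of $E$ supported in $A$.

**Definition 1 (Boundary test).** The pair $(A,y)$ *passes the test* if $y$ minimizes
$$E_A(x)+\sum_{u\in A}r_uy_ux_u\quad\text{over }x\in\{\pm1\}^A .\tag{3.1}$$

This is the criterion of [1, Theorem 1] for our potentials. The optimal reparametrization of [1, Section 6] gives the same criterion, since $\min_{x_v}2J_{uv}y_ux_v=-2|J_{uv}|$. Hence every output of the pruning algorithm passes the test, for every relaxation, solver and reparametrization allowed in [1].

**Definition 2 (Autarky).** The pair $(A,y)$ is an *autarky* if overwriting a labeling by $y$ on $A$ never increases its energy. It is *$\Lambda^+$-improving* if the same holds for the relaxed energy of every point of $\Lambda^+$.

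With two labels, autarkies are exactly the idempotent node-wise improving mappings of [4, 5]. A pair that passes the test is an autarky, and every autarky has $y=x^*|_A$.

## 4 Fields of the Optimal Labeling

Complete $(W_{uv})$ to a GOE matrix $\mathbf W$ by independent $N(0,2)$ diagonal entries. Put
$$g=\mathbf W\mathbf 1/\sqrt n,\qquad h_u=\lambda+g_u+b_u,\qquad U^+=\{u:\lambda+g_u\le\sqrt\lambda\}.$$
The vector $g$ is distributed as a standard Gaussian vector plus a common $N(0,1/n)$ shift. Counts of nodes defined through $g$ or $h$ therefore obey Chernoff bounds. In particular, $U^+$ and $\{u:h_u\le\sqrt\lambda\}$ have size $\nu$ with very high probability. With high probability, $\max_u|b_u|=O(1)$.

**Lemma 1.** *With very high probability:*

*(a) $|b_u|,|f_u(\mathbf 1)|,\sqrt n|J_{uv}|\le\log n$ and $f_u(\mathbf 1)=h_u+\tilde O(n^{-1/2})$ for all $u,v$. Also $|b|\le2\sqrt n/\lambda$ and $b^\top\mathbf 1\ge0.9n/\lambda$.*

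*(b) $\|J-\frac\lambda n\mathbf 1\mathbf 1^\top\|\le3$, and $\|J_{TT}\|\le\log n\sqrt{|T|/n}$ for all $T\subset V$.*

*(c) $\sum_{u\in T,v\in B}|J_{uv}|\ge|T||B|/(2\sqrt n)$ for all disjoint $T,B$ with $T\cup B=V$ or $|T|=|B|\ge\log^2n$.*

*(d) $J_{uv}=G_{uv}/\sqrt n+\tilde O(1/n)$ for all $u\ne v$, where $G$ is a GOE matrix independent of $(g,b)$.*

*Proof.* Part (a) follows from Gaussian tails. Part (b) follows from $\Pr(\|\mathbf W_{TT}\|>2\sqrt{|T|}+t)\le2e^{-t^2/4}$ and a union bound.

For (c), we have $\mathbb E|Y_{uv}|\ge0.79$. By Gaussian concentration a given pair fails with probability at most $e^{-0.04|T||B|}$, which suffices for a union bound in both cases.

For (d), let $P$ be the projector onto $\mathbf 1^\perp$. The matrix $P\mathbf WP$ is independent of $g$. The matrix $\mathbf W-P\mathbf WP$ is a function of $g$ with entries $\tilde O(n^{-1/2})$. Replace this second summand by an independent copy to obtain $G$. ∎

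**Lemma 2.** *With very high probability, $E(x)-E(\mathbf 1)\ge\operatorname{dist}(x,\mathbf 1)/(2\lambda)-\nu$ for all $x$. Hence $\operatorname{dist}(x^*,\mathbf 1)\le\nu$.*

*Proof.* Let $S=\{u:x_u=-1\}$ and $k=|S|$.

- If $k\le4n/\lambda$, then $\mathbf 1_S^\top J\mathbf 1_S\le7k$ and $\sum_Sf_u(\mathbf 1)\ge8k-\nu$. Apply (2.1).
- If $n-k\le4n/\lambda$, then $b^\top x\le-n/(2\lambda)$ by Lemma 1(a). Use $E(x)=E(-x)-2b^\top x$ and the first case.
- Otherwise Lemma 1 gives $E(x)-E(\mathbf 1)\ge\lambda\min(k,n-k)-3n-4n/\lambda\ge n/2$. ∎

**Lemma 3.** *Fix $v\in V$ and $\tau>0$. Let $\omega,\omega'$ be standard Gaussian vectors, independent of each other and of a random function $F$. Let $\hat x$ minimize*
$$F(x)-\sum_{u\ne v}\big(\tau\omega'_u+x_v\omega_u/\sqrt n\big)x_u ,$$
*and put $k=\operatorname{dist}(\hat x,\mathbf 1)$. Then with very high probability*
$$n^{-1/2}\sum_{u\ne v}\omega_u(\hat x_u-1)=\tilde O\big(\sqrt{k/n}+k/(\tau n)\big).$$

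*Proof.* For each sign, the minimizer subject to $x_v=\pm1$ is determined by $F$ and $q=\tau\omega'\pm\omega/\sqrt n$. Given these, the $\omega_u$ are independent Gaussians of variance at most 1. Their means are $\pm q_u/(\sqrt n(\tau^2+1/n))=\tilde O(1/(\tau\sqrt n))$. The sum has at most $k$ nonzero terms, so the bound holds for both constrained minimizers. One of them is $\hat x$. ∎

Taking $\tau=1/\lambda$ and using Lemmas 1 and 2, we obtain with very high probability
$$f_u(x^*)=h_u+O(n^{-c/5})\quad\text{for all }u.\tag{4.1}$$

**Lemma 4.** *Fix $\varepsilon>0$ and let $n^{1-c/2+\varepsilon}\le m\le n$. With high probability, $s^*_{(j)}\ge100j/m$ for all $j\le m$.*

*Proof.* By (4.1), nodes outside $U^+$ have stability at least $\sqrt\lambda-O(1)>200$.

Condition on $\mathbf W$ and on all unaries except $b_u$. The minimal energies subject to $x_u=-1$ and $x_u=1$ differ by $2b_u$ plus a constant. By (2.1), this difference is at most $2s^*_u$ in absolute value. The density of $b_u$ is below $\lambda/2$, so $\Pr(s^*_u<t\mid\mathbf W)\le\lambda t$.

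By Markov's inequality, the probability that $2^i$ nodes of $U^+$ have stability below $200\cdot2^i/m$ is at most $n^{-\varepsilon+o(1)}$. Take a union bound over $i\le\log_2m$. ∎

## 5 The Limit of Pruning

**Theorem 1 (Barrier below $c=1$).** *Let $0<c<1$. With high probability:*

*(i) No pair $(A,y)$ with $\emptyset\ne A\ne V$ passes the test.*

*(ii) Every autarky with $A\neq\emptyset$ has $|V\setminus A|\le n^{(1-c)/2+o(1)}$, and none of them is $\Lambda^+$-improving.*

Part (ii) requires a finer count of small stabilities. Let $\delta$ be the density of $N(\lambda+1/\lambda,\,1+1/\lambda^2)$ at zero, and put $M=n\delta^2$. Then $\delta=n^{-c/2+o(1)}$ and $M=n^{1-c+o(1)}$.

**Lemma 5.** *Let $0<c<1$. With high probability, for all $t=2^i\delta\le\lambda^{-3}$ with $i\ge5$,*
$$n\delta t\le\#\{u:t\le s^*_u<2t\}\le4n\delta t .$$

*Proof.* By Lemma 2 it suffices to prove this for every $x$ with $s(x)\ge0$ and $k=\operatorname{dist}(x,\mathbf 1)\le\nu$. For fixed $x$, comparing means and covariances shows that $s(x)$ has the law of
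$$(x_u\mu_k+\gamma+\gamma_u)_{u\in V},\qquad\mu_k=\lambda+1/\lambda-2\lambda k/n .$$
Here $\gamma\sim N(-\lambda/n,1/n)$ and $\gamma_u\sim N(0,1+\lambda^{-2}-2/n)$ are independent.

Fix $k$ and $\gamma$. Let $\varphi$ be the sum of the densities of $\gamma+\mu_k+\gamma_u$ and $\gamma-\mu_k+\gamma_u$. The conditional densities of $s(x)$, summed over all $x$ at distance $k$, are at most $\prod_u\varphi(s_u)$. Since $\varphi$ is symmetric about $\gamma$, we have $\int_0^\infty\varphi=1+\int_0^\gamma\varphi$.

This integral is at most $1+n^{-c/9}$ if $\gamma\le\lambda/2$, and it never exceeds 2. So the range $|\gamma|>\lambda^{-2}$ contributes at most
$$\exp\big(n^{1-c/9}-n/(3\lambda^4)\big)+2^ne^{-n\lambda^2/9}$$
to the expected number of $x$ with $s(x)\ge0$. This is negligible.

If $|\gamma|\le\lambda^{-2}$, then $\varphi=(2+o(1))\delta$ on $[-\lambda^{-2},\lambda^{-2}]$. Let $N(x)$ count the stabilities in $[t,2t)$. This range of $\gamma$ contributes to $\mathbb E\sum_x\mathbf 1[s(x)\ge0]\,e^{\pm N(x)}$ at most
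$$\mathbb E\,e^{3n\delta|\gamma|}\cdot\exp\big((e^{\pm1}-1)(2+o(1))n\delta t\big),$$
and $\mathbb E\,e^{3n\delta|\gamma|}\le e^{5M}$. Now $2(1-1/e)>1.26$, $2(e-1)<3.5$ and $n\delta t\ge32M$. So this range contributes at most $2e^{5M-n\delta t/4}\le2e^{-3M}$ to the expected number of $x$ violating the claim. Sum over $k$ and $i$. ∎

*Proof of Theorem 1.* Let $(A,y)$ be an autarky with $A\ne\emptyset$, and put $\beta=|B|$. Flipping one node against the worst labeling of $B$ gives
$$r_u\le y_u\Big(b_u+\sum_{v\in A}J_{uv}y_v\Big)\qquad(u\in A).\tag{5.1}$$
Summing over $u$ and using Lemma 1(b,c) yields $|A|\beta/(2\sqrt n)\le2\lambda|A|$. Thus $\beta\le4\lambda\sqrt n$.

**Part (i).** Let $U_0=\{u:|\lambda+1/\lambda+g_u|\le\lambda^{-2}\}$. This set has size $\nu$, so $\beta=o(|U_0|)$. It is independent of $G$ and of the node noise. Hence, with high probability, at most a tenth of its nodes have $|W_u|<0.1$, and for every $v$ at most a tenth have $|G_{uv}|<0.1$.

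Consequently, for any $B$, at most a fifth of the nodes of $U_0$ have $|G_{uv}|<0.1$ for more than half of the $v\in B$. By Lemma 1(d), the set
$$U_B=\{u\in U_0\setminus B:\ r_u\ge\beta/(22\sqrt n)\}$$
has size at least $\frac34|U_0|$.

By (4.1), $\lambda f_u(x^*)=W_u+o(1)$ on $U_0$. Since $x^*_u=\operatorname{sign}f_u(x^*)$, we get $x^*_uW_u\ge|W_u|-o(1)$ there. So on one event of high probability, every pair that passes the test satisfies
$$\sum_{u\in U_B}y_uW_u\ge|U_0|/20 .\tag{5.2}$$

Now condition on $\mathbf W$ and fix $B$ with $1\le\beta\le4\lambda\sqrt n$. This fixes $U_0$ and $U_B$. Let $D_y$ be the set of node noise vectors for which $(A,y)$ passes the test and (5.2) holds. Translate $D_y$ by
$$W_u\mapsto W_u-ay_u\quad(u\in U_B),\qquad a=\frac\beta{\sqrt n\log n}=o(1).$$

The translation adds $(a/\lambda)\sum_{U_B}y_ux_u$ to $E_A$. As $a/\lambda\le r_u$ on $U_B$, the new $E_A$ equals (3.1) minus a nonnegative combination of the terms $y_ux_u$. Therefore $y$ minimizes it. Minimizers are almost surely unique, so the translated sets for different $y$ are disjoint up to null sets.

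By (5.2), the translation multiplies the Gaussian density by at least $\exp(a|U_0|/20-a^2|U_0|/2)$. It follows that
$$\sum_y\Pr(D_y)\le e^{-a|U_0|/25}=\exp\big(-\beta n^{(1-c)/2+o(1)}\big).$$
There are at most $n^\beta$ sets $B$ of size $\beta$. A union bound proves (i).

**Part (ii), size of $B$.** By (5.1), $s^*_u\ge r_u+\sum_{v\in B}J^*_{uv}$ for $u\in A$. Suppose $\beta\ge400\sqrt M$. Lemma 1(b,c) gives $\sum_Ts^*_u\ge\beta^2/(3\sqrt n)$ for every $T\subset A$ of size $\beta$. So fewer than $2\beta$ nodes have stability below $\beta/(3\sqrt n)$.

Apply Lemma 5 with the largest admissible $t\le\beta/(6\sqrt n)$. It provides at least $\min\big(\beta\sqrt M/12,\ n\delta/(2\lambda^3)\big)>2\beta$ such nodes, a contradiction. Hence $\beta<400\sqrt M$.

**Part (ii), a better relaxed point.** We construct $Z\in\Lambda^+$, relative to $x^*$ and supported on $A\times A$, whose energy is below $E(x^*)$. Overwriting it on $A$ gives $x^*$, so $(A,y)$ is not $\Lambda^+$-improving.

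Put $K=n^{\min(c,1-c)/100}$. By Lemma 5 there is a set $S\subset A$ of $\lceil M\rceil$ nodes with stability below $64\delta$. Let $F$ consist of the nodes of $A$ with stability in $[\delta K^2,\delta K^3]$. After deleting $O(M)$ nodes from $F$ we may assume
$$\sum_{u\in S}J_{uv}^2\ge\frac M{2n},\qquad\Big|\sum_{u\in S}J_{uv}J_{uv'}\Big|\le\frac{M^{0.6}}n\qquad(v\ne v'\text{ in }F).\tag{5.3}$$
Indeed, for a fixed $S$, Bernstein's inequality shows that a node or pair outside $S$ violates (5.3) with probability at most $e^{-M^{0.1}}$. Violations on disjoint nodes are independent. So the probability that some $S$ has $\lceil M\rceil$ disjoint violations is at most $n^{O(M)}e^{-M^{1.1}}=o(1)$. Delete a maximal disjoint family of violations.

Each of the $\Omega(\log n)$ dyadic ranges of Lemma 5 inside $[\delta K^2,\delta K^3]$ contains at least $MK^2$ nodes, so the deletions are negligible. Thus
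$$|F|=O(MK^3),\qquad\sum_{v\in F}1/s^*_v=\Omega(n\delta\log n).$$
By Lemma 1(b), the restriction of $J^*$ to $S\cup F$ has norm $\tilde O(\delta K^{3/2})=o(\delta K^2)$.

For $u\in S$ let $q^u=e_u+\sum_{v\in F}(J^*_{uv}/s^*_v)e_v$. Put $t_v=\sqrt n\,s^*_v\in[\sqrt MK^2,\sqrt MK^3]$ for $v\in F$. Let $\pi_u=M^{-0.2}$ on $S$, $\pi_v=M^{0.3}/t_v$ on $F$, and $\pi=0$ elsewhere. Define
$$Z=\sum_{u\in S}q^u(q^u)^\top+\pi\pi^\top\succeq0 .$$
For distinct $u,u'\in S$ and distinct $v,v'\in F$, Lemma 1(a) and (5.3) give
$$Z_{uu}\ge1,\quad Z_{vv}\ge\frac M{2t_v^2},\quad Z_{uu'}=M^{-0.4},\quad0\le Z_{uv}\le\frac{2M^{0.1}}{t_v},\quad0\le Z_{vv'}\le\frac{2M^{0.6}}{t_vt_{v'}} .$$
Thus every entry lies between 0 and the diagonal entry of its row.

Let $L=\operatorname{Diag}s^*-J^*$. Since $|\pi|^2=O(M^{0.6})$, we have $\pi^\top L\pi=O(\delta K^3M^{0.6})=o(\delta M)$. The norm bound on $J^*$ also gives
$$(q^u)^\top Lq^u=s^*_u-(1+o(1))\sum_{v\in F}J_{uv}^2/s^*_v .$$
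Summing and using (5.3), we obtain $\langle L,Z\rangle\le O(\delta M)-\Omega(\delta M\log n)<0$.

Finally, add a small multiple of the identity on $S\cup F$, which makes $Z$ positive definite there. Then multiply $Z$ by a sufficiently small positive number. This ensures $Z\succeq pp^\top$ and $p_u+p_v\le1$ while keeping $\langle L,Z\rangle<0$. ∎

**Corollary 1.** *Let $0<c<1$. With high probability, the pruning algorithm of [1] returns nothing unless its solver solves the entire problem. With $\Lambda^+$ or any weaker relaxation, the algorithms of [1, 4, 5] label no variable.*

The value $c=1$ is sharp. This follows from the Laplacian certificate of [7], applied to the stable nodes.

**Proposition 1.** *Let $1<c<2$. With high probability, some pair $(A,y)$ with $n-o(n)\le|A|<n$ passes the test and is $\Lambda^+$-improving.*

*Proof.* Fix $0<\varepsilon<(c-1)/2$. Let $B$ consist of the $\lceil n^{1-c/2+\varepsilon}\rceil$ least stable nodes and let $y=x^*|_A$. Then $r_u\le n^{-\Omega(1)}$, and $s^*_u\ge100$ on $A$ by Lemma 4.

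Let $L$ be the restriction of $\operatorname{Diag}(s^*-2r)-J^*$ to $A$. Flipping $S\subset A$ increases (3.1) by at least $2\,\mathbf 1_S^\top L\mathbf 1_S$. Overwriting $Z\in\Lambda^+$ lowers its energy by at least $2\langle L,Z_{AA}\rangle$, because $0\le Z_{uv}\le Z_{uu}$. It remains to show $L\succeq0$.

Lemmas 1 and 2 give $\|J^*-\frac\lambda n\mathbf 1\mathbf 1^\top\|\le4$, so $L\succeq95I$ on $\mathbf 1^\perp$. Also $(L\mathbf 1)_u=x^*_ub_u+O(r_u)$, whence $\mathbf 1^\top L\mathbf 1\ge n/(2\lambda)$ and $|L\mathbf 1|^2\le9n/\lambda^2$. So $|L\mathbf 1|^2<95\,\mathbf 1^\top L\mathbf 1$, which implies $L\succ0$. ∎

## 6 Persistency Algorithm

We now certify a bound on the total number of flips, instead of letting every unlabeled node act adversarially. The main difficulty is the interaction between stable and unstable nodes, which we control by a semidefinite program.

**Definition 3 (Relaxed sparse norm).** Let $X$ have columns $a_1,\dots,a_N$. Define $\sigma_l(X)$ as the maximum of $\sum_{i\ge1}\mathbb E\langle a_i,w_i\rangle^2$ over random vectors $w_0,\dots,w_N$ such that
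$$\mathbb E|w_0|^2=1,\quad\sum_{i\ge1}\mathbb E|w_i|^2\le l,\quad\mathbb Ew_iw_0^\top=\mathbb Ew_iw_i^\top,\quad\mathbb Ew_iw_j^\top\text{ is symmetric}.$$

This is a semidefinite program in the second moments. Taking $w_i\in\{0,w_0\}$ shows that $\sigma_l(X)$ bounds the squared norm of any submatrix with $l$ columns. The function $\sqrt{\sigma_l}$ is a seminorm, and it does not increase when rows or columns are deleted. Finally $\sigma_l(X)\le\|X\|^2$, because $\mathbb Ew_0w_0^\top-\mathbb Ew_iw_i^\top$ is the second moment matrix of $w_0-w_i$.

Let $c>1/2$, $c'=\min(c,1)$ and $0<\varepsilon<(2c'-1)/8$. Put
$$m=\lceil n^{1-c'/2+\varepsilon}\rceil,\qquad k_0=\lceil n^\varepsilon m^2/n\rceil .$$
For large $n$ we have $n^{1/2+\varepsilon}\le m\le n^{3/4-\varepsilon}$ and $k_0\le n^{1/2-\varepsilon}$.

> **Algorithm 1: Persistency from a certified radius.**
>
> 1. Set $y=\operatorname{sign}b$. Repeat $y\leftarrow\operatorname{sign}f(y)$ for $\lceil\log^2n\rceil$ rounds.
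> 2. Rank the nodes by increasing $s=s(y)$. Let $U=\{u:s_u<40\}$.
> 3. Return the empty labeling unless all of the following hold.
>    - (C1) $\|J-\frac\lambda nyy^\top\|\le4$, $|b|\le2\sqrt n/\lambda$ and $b^\top y\ge n/(2\lambda)$.
>    - (C2) $s_{(j)}\ge40j/m$ for $k_0\le j\le m$, and $\sum_u\min(s_u,0)\ge-k_0^2/m$.
>    - (C3) $\|J_{TT}\|\le\log n\sqrt{|T|/n}$ for every initial segment $T$ of the ranking.
>    - (C4) $\sigma_l(J_{U,V\setminus U})\le m/n+\sqrt{lm}/n^{3/4}$ for $1\le l\le n$.
> 4. Return $y$ on $A=\{v:s_v>8k_0\max_u|J_{uv}|\}$.

In (C4) it suffices to use an upper bound on $\sigma_l$ with additive error $1/n$. The algorithm therefore runs in polynomial time.

**Theorem 2 (Persistency above $c=1/2$).** *Let $1/2<c<2$. For all sufficiently large $n$ and every input $(b,J)$, the output of Algorithm 1 agrees with every minimizer. In the model of Section 2, with high probability it leaves at most $n^{3(1-c')/2+5\varepsilon}=o(n)$ variables unlabeled.*

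We first bound $\sigma_l$ for Gaussian matrices. We use the matrix Rosenthal inequality [17]: independent positive semidefinite matrices $X_i$ of order $D\ge2$ satisfy
$$\mathbb E\Big\|\sum X_i\Big\|\le2\Big\|\sum\mathbb EX_i\Big\|+O(\log D)\,\mathbb E\max_i\|X_i\| .\tag{6.1}$$

**Lemma 6.** *Let $X$ be a $d\times N$ standard Gaussian matrix with $d,N\le n$. With high probability, for all $l$,*
$$\sigma_l(X)=\tilde O\Big(d+l+\sqrt{l(d\sqrt n+n)}\Big).$$

*Proof.* Put $Q_i=a_ia_i^\top-I$, so that $Q_i^2\preceq|a_i|^2a_ia_i^\top+I$. Let $\Gamma$ be the symmetric block matrix with $\Gamma_{ij}=Q_jQ_i$ for $i\ne j$ and $\Gamma_{ii}=0$. The reversed order of the factors is essential.

Take a feasible point of value $P$ and let $\bar w=\sum_iQ_iw_i$. Then $\mathbb E\langle w_0,\bar w\rangle\ge P-l$. The symmetry constraint gives $\mathbb Ew_i^\top Q_iQ_jw_j=\mathbb Ew_i^\top Q_jQ_iw_j$. By Cauchy–Schwarz,
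$$(P-l)_+^2\le\mathbb E|\bar w|^2\le P\max_i|a_i|^2+l+l\|\Gamma\| .$$
Since $\max|a_i|^2=\tilde O(d)$, it suffices by Markov's inequality to prove $\mathbb E\|\Gamma\|=\tilde O(d\sqrt n+n)$.

Averaging over all bipartitions of the indices gives $\mathbb E\|\Gamma\|\le4\max_H\mathbb E\|\Gamma_{H,H^c}\|$. Fix $H$ and condition on the columns in $H^c$. The block rows $R_i=(Q_jQ_i)_{j\notin H}$, $i\in H$, are then independent. We apply (6.1) to $\sum_iR_i^\top R_i$.

The Gaussian identity $\mathbb E\,Q_iCQ_i=C^\top+(\operatorname{tr}C)I$ shows that block $(j,k)$ of $\mathbb ER_i^\top R_i$ is $Q_kQ_j+\operatorname{tr}(Q_jQ_k)I$. Hence
$$\|\mathbb ER_i^\top R_i\|\le\|\Gamma_{H^c,H^c}\|+\max_j\|Q_j\|^2+\Big\|\sum_{j\notin H}\operatorname{vec}Q_j\,(\operatorname{vec}Q_j)^\top\Big\| .$$
The covariance of $\operatorname{vec}Q_j$ has norm 2. By (6.1), the last two terms have expectation $\tilde O(n+d^2)$.

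Next, $Q_jQ_i=(Q_ja_i)a_i^\top-Q_j$. With very high probability, the matrix with columns $Q_ja_i=\langle a_i,a_j\rangle a_j-a_i$ has norm at most
$$\max_{j\neq i}|\langle a_i,a_j\rangle|\,\|X\|+\sqrt n|a_i|=\tilde O(\sqrt{dn}),$$
and $\|\sum_jQ_j^2\|=\tilde O(dn)$. So $\max_i\|R_i\|^2=\tilde O(d^2n)$. This also holds in expectation, since the second moment is polynomially bounded.

Combining these bounds gives $(\mathbb E\|\Gamma\|)^2\le32n\,\mathbb E\|\Gamma\|+\tilde O(n^2+d^2n)$, as required. ∎

*Proof of Theorem 2.* **Soundness.** Assume (C1)–(C4), and let a minimizer $x$ differ from $y$ on $S$. As in the last case of Lemma 2, (C1) forces $\min(|S|,n-|S|)\le5n/\lambda$. If $n-|S|\le5n/\lambda$, then $b^\top x<0$ and $-x$ has smaller energy. So $|S|\le5n/\lambda$.

Put $S_1=S\cap U$, $S_2=S\setminus U$, $k=|S_1|$ and $l=|S_2|$. Let $R\ge k^2/2$ be the sum of the ranks in $S_1$. By (C2) these ranks are below $m$, and
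$$\sum_Ss_u\ge40R/m+40l-41k_0^2/m .$$
We bound the three parts of $\mathbf 1_S^\top J^y\mathbf 1_S$.

- By (C1), the part inside $S_2$ is at most $9l$.
- Let $k_i$ count the nodes of $S_1$ with rank in $(2^{i-1},2^i]$, $i\ge0$. Charge each pair to its node of larger rank. By (C3) and Cauchy–Schwarz, the part inside $S_1$ is at most
$$\sum_i2\log n\sqrt{2^ik_ik/n}\le4\log^{3/2}n\sqrt{kR/n}\le R/m+kk_0/m .$$
- By (C4), Young's inequality and $m^2\le n^{3/2}$, the cross part is at most
$$2\sqrt{kl\sigma_l}\le2\sqrt{klm/n}+2l^{3/4}(k^2/m)^{1/4}\le3l+kk_0/m+R/m .$$

Optimality of $x$ and (2.1) now give $38R+28lm\le41k_0^2+2kk_0$. Hence $18k^2+28lm\le42k_0^2$, so $|S|\le4k_0$. For $v\in A$, the fields $f_v(x)$ and $f_v(y)$ then differ by less than $s_v$. Thus $y_vf_v(x)>0$, which forces $x_v=y_v$.

**Convergence of step 1.** Initially $k=\operatorname{dist}(y,\mathbf 1)\le n/4$ with high probability. By Lemma 1(b), $f(y)$ equals $f(\mathbf 1)-(2\lambda k/n)\mathbf 1$ up to a vector of norm at most $6\sqrt k$. So the next distance to $\mathbf 1$ is at most
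$$k/4+\#\{u:f_u(\mathbf 1)\le2\lambda k/n+12\}.$$
The second term is at most $n^{1-c/9}$ for $k\le n/4$, and at most $\nu$ for $k\le n/\lambda$. After $O(\log n)$ rounds, all iterates are therefore within distance $\nu\le m$ of $x^*$.

Let $d=\operatorname{dist}(y,x^*)$ and $e_u=|f_u(y)-f_u(x^*)|$. Lemma 1(b) gives, for every $T$,
$$\sum_Te_u\le2\log n\sqrt{d|T|(d+|T|)/n}.\tag{6.2}$$
Let $T$ be the set on which the next iterate differs from $x^*$. On it $s^*_u\le e_u$, so Lemma 4 gives $50|T|^2/m\le\sum_Te_u$. With (6.2) this implies $|T|\le\max(d/2,k_0)$. Hence the last two iterates are within distance $k_0$ of $x^*$.

**The checks succeed.** Conditions (C1) and (C3) follow from Lemma 1.

For (C2), let $D$ be the set where the final $y$ differs from $x^*$. Applying (6.2) to the last round gives $\sum_Ds^*_u=o(k_0^2/m)$. Applying it to $y$ gives $\sum_Te_u=o(jk_0/m)$ whenever $|T|\le j$ and $j\ge k_0$. Moreover
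$$s_u(y)\ge s^*_u-e_u-2s^*_u\mathbf 1_D(u).$$
By Lemma 4, the $j$ smallest stabilities of $y$ thus sum to at least $(50-o(1))j^2/m$ for $k_0\le j\le m$. This proves the first part of (C2). In particular fewer than $k_0$ stabilities are negative, and the same inequalities give the second part.

For (C4), the fields of the last two iterates are within $2k_0\log n/\sqrt n=o(1)$ of $f(x^*)$. By (4.1), $U\subset U^+$. Split $J_{U^+,V}$ into three matrices: the block $J_{U^+U^+}$, the Gaussian block $G_{U^+,V\setminus U^+}/\sqrt n$, and the remainder from Lemma 1(d). The first and third have squared norm $\tilde O(\nu/n)$. Since $G$ is independent of $U^+$, Lemma 6 applies to the second. We obtain
$$\sigma_l(J_{U,V\setminus U})=\tilde O\big(\nu/n+\sqrt{l\nu}/n^{3/4}+\sqrt{l/n}\big)=o\big(m/n+\sqrt{lm}/n^{3/4}\big).$$

Finally, every unlabeled node has stability at most $t=8k_0\log n/\sqrt n=o(1)$. By (C2) there are at most $k_0+mt\le n^{3(1-c')/2+5\varepsilon}$ of them. ∎

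## 7 Optimality of the Threshold

In the *noisy planted sparse vector problem* one observes a $d\times N$ matrix $X$. Under the null law it is standard Gaussian. Under the planted law one draws a uniform unit vector $w\in\mathbb R^d$ and independent numbers $\xi_i$, equal to $\pm\rho^{-1/2}$ with probability $\rho/2$ each and to 0 otherwise. The columns are then independent with laws $N(\frac12\xi_iw,\ I-\frac14ww^\top)$.

**Hypothesis 1.** *Let $d=\lfloor N^\alpha\rfloor$ and $\rho=N^{-\beta}$, with fixed $\alpha,\beta\in(0,1)$ and $\alpha-\beta>1/2$. No randomized polynomial time algorithm distinguishes the two laws with error $o(1)$ along an infinite sequence of $N$.*

Mao and Wein [10] conjecture this threshold, also for the noisy Bernoulli–Rademacher prior used here, and support it by low-degree lower bounds. It is unproved. As usual for such reductions, algorithms may use real arithmetic and sample Gaussians.

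**Theorem 3 (Hardness below $c=1/2$).** *Assume Hypothesis 1 and let $0<c<1/2$. In the model of Section 2, every sound polynomial time algorithm labels two or more variables with probability $n^{-\omega(1)}$.*

Fix $0<\eta<\min(c,1-2c)/10$ and put
$$N=\lfloor n/2\rfloor,\quad d=\lfloor N^{1-c/2-\eta}\rfloor,\quad l=N^{1-c/2-2\eta},\quad\rho=l/N,\quad t=n^{-3\eta/4}.$$
These parameters fall under Hypothesis 1, since $1-c-3\eta>1/2$.

**Embedding.** We turn a $d\times N$ matrix $X'$ into an energy as follows.

1. Sample the model with $z=\mathbf 1$. Write the node noise as $W_u=\sqrt{1-t^2}\,W'_u+tW''_u$ with independent standard Gaussians.
2. Let $B$ consist of the $d$ nodes $u>N$ for which $(1+\sqrt{1-t^2}\,W'_u)/\lambda+\sum_{v\ge3}J_{uv}$ is smallest in absolute value. Index the rows of $X'$ by $B$.
3. For $u\in B$ and $v\le N$, replace $W_{uv}$ by $X'_{uv}$. Then shift the entries $3,\dots,N$ of each row by a constant that restores their former sum.

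The choice of $B$ depends on the replaced entries only through the restored sums. A standard Gaussian $X'$ therefore produces exactly the model of Section 2 with $z=\mathbf 1$.

Call $(w,\xi)$ *typical* if $\|w\|_1\ge\sqrt d/2$, the support of $\xi$ has size in $[l/2,2l]$, $|\sum\xi_i|\le\sqrt n\log n$, and each sign occurs at least twice. This holds with high probability. The next lemma shows that the optimum then reproduces the relative signs of $\xi$.

**Lemma 7.** *Fix a typical $(w,\xi)$ with $\xi_1\xi_2\ne0$. Let $X'$ have independent columns $N(\frac14\xi_iw,\ I-\frac1{16}ww^\top)$. With very high probability, the minimizer $\hat x$ of the embedded energy satisfies $\hat x_1\hat x_2=\operatorname{sign}(\xi_1\xi_2)$.*

*Proof.* We may give columns 1 and 2 covariance $I$, because the original density is at most $16/15$ times the new one. Then $X'=\hat G+w\hat\zeta^\top$ with $\hat G$ standard Gaussian. Here $\hat\zeta_i=\xi_i/4$ for $i\le2$, and $\hat\zeta_i=\xi_i/4-(1-\sqrt{15}/4)\langle w,\hat G_i\rangle$ otherwise.

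Let $\zeta$ be $\hat\zeta$ with the coordinates $3,\dots,N$ centered. Extend $\zeta$ and $\xi$ to $V$ by zeros. The embedded energy is
$$E=E^0-\Phi,\qquad\Phi(x)=\langle w,x_B\rangle\langle\zeta,x\rangle/\sqrt n,$$
where $E^0$ is the embedding of $\hat G$ and so follows the model. Let $f^0$ denote its field. All estimates below hold with very high probability.

We have $\zeta_i=\xi_i/4+\tilde O(1)$ and $\langle\zeta,\mathbf 1\rangle=O(\sqrt n)$. For $k=\operatorname{dist}(x,\mathbf 1)$ this gives
$$\langle\zeta,x\rangle=\tfrac14\langle\xi,x\rangle+\tilde O(\sqrt n+k),\qquad|\langle\xi,x\rangle|\le2\sqrt{lN}.\tag{7.1}$$
Hence $|\Phi(x)|\le d+k/\lambda^2$. Lemma 2 for $E^0$ now yields $\operatorname{dist}(\hat x,\mathbf 1)\le\nu$.

Define $x'$ as $\operatorname{sign}w$ on $B$, as $\operatorname{sign}\xi$ on the support of $\xi$, and as $\operatorname{sign}f^0(\mathbf 1)$ elsewhere. Then $\operatorname{dist}(x',\mathbf 1)\le\nu$. Since $\nu/\sqrt n$ is polynomially smaller than $\sqrt l$, (7.1) gives $\Phi(x')=\Omega(\sqrt{dl})$.

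By (2.1) and Lemma 1(b), every $x$ within distance $\nu$ of $\mathbf 1$ satisfies
$$E^0(x)=E^0(\mathbf 1)-\langle f^0(\mathbf 1),x-\mathbf 1\rangle+\tilde O(\nu^{3/2}/\sqrt n).$$
The labeling $x'$ optimizes the linear term outside $B\cup\operatorname{supp}\xi$. There are $t\nu\gg d$ nodes $u>N$ with $|h_u|\le t$, and the quantity in step 2 is $h_u+\tilde O(t)$. So $f^0_u(\mathbf 1)=\tilde O(t)$ on $B$. Therefore
$$E^0(x')-E^0(\hat x)\le\tilde O\big(td+l+\nu^{3/2}/\sqrt n\big)=o(\sqrt{dl}).$$
Optimality of $\hat x$ gives $\Phi(\hat x)=\Omega(\sqrt{dl})$. By (7.1), $|\langle w,\hat x_B\rangle|=\Omega(\sqrt d)$.

For $v\in\{1,2\}$, the field of $E$ at $\hat x$ is
$$f^0_v(\hat x)+\langle w,\hat x_B\rangle\,\xi_v/(4\sqrt n).$$
The second term has magnitude $\Omega(\sqrt{d/l})=\Omega(n^{\eta/2})$. To bound the first, apply Lemma 3 with $\omega$ the noise of $E^0$ on the edges at $v$, with $\omega'=W''$ and with $\tau=t/\lambda$. This is legitimate because $B$ and $\Phi$ depend on neither vector. We get $f^0_v(\hat x)=f^0_v(\mathbf 1)+o(1)=O(\log n)$. Thus $\hat x_v=\operatorname{sign}(\langle w,\hat x_B\rangle\xi_v)$ for $v=1,2$. ∎

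*Proof of Theorem 3.* Suppose a sound algorithm labels two variables with probability at least $n^{-C}$ for infinitely many $n$. We always call it after a random renaming of nodes and labels, which we undo afterwards. Along a subsequence, $n$ has fixed parity and there is a fixed sign $\chi$ with the following property. With probability at least $p=n^{-C-3}$, the algorithm labels nodes 1 and 2 and the product of their labels is $\chi$. Call this outcome a *success*.

Given $X$, run $\lceil n^4/p^2\rceil$ independent trials for each pair of columns. A trial moves the pair to positions 1 and 2 and forms $X'=\frac12X+\frac{\sqrt3}2G'$ with fresh standard Gaussian $G'$. It then embeds $X'$ and calls the algorithm. Answer "null" if and only if every pair has a success.

Under the planted law, condition on a typical $(w,\xi)$ and choose a pair with $\operatorname{sign}(\xi_i\xi_j)=-\chi$. By Lemma 7 and soundness, each of its trials succeeds with probability $n^{-\omega(1)}$. So the answer is "planted" with high probability.

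Under the null law we use Borell's reverse hypercontractive inequality [18]. For standard Gaussian vectors $X,X'$ with correlation $1/2$ and nonnegative functions $\phi,\psi$, it states
$$\mathbb E\,\phi(X)\psi(X')\ge(\mathbb E\sqrt\phi)^2\,(\mathbb E\sqrt\psi)^2 .$$
Fix a pair and let $\psi(X')\in[0,1]$ be the success probability given $X'$. Then $\mathbb E\sqrt\psi\ge p$. Let $\phi$ be the indicator of the event $\mathbb E[\psi(X')\mid X]\le p^2/n^3$, and let $q$ be the probability of this event. The inequality gives $qp^2/n^3\ge q^2p^2$, so $q\le n^{-3}$. Outside this event, all trials of the pair fail with probability at most $e^{-n}$. A union bound over the pairs shows that the answer is "null" with high probability.

This contradicts Hypothesis 1. ∎

## 8 Conclusion and Outlook

In the dense planted model studied here, boundary potentials stop giving partial solutions at signal-to-noise ratio $\log n$, and no tighter relaxation changes this. A certified bound on the number of flips works down to $\frac12\log n$. Under Hypothesis 1, no polynomial time method goes further.

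The results are asymptotic, and the constants in Algorithm 1 are not meant for practical use. We have not treated the critical values $c=1/2$ and $c=1$. Theorem 1 leaves room for autarkies with very few free variables, although $\Lambda^+$ cannot verify them. Theorem 3 does not exclude certifying a single variable. It also remains open whether the exponent $3(1-c)/2$ in Theorem 2 is optimal for $1/2<c<1$.

## References

[1] P. Swoboda, A. Shekhovtsov, J. H. Kappes, C. Schnörr, B. Savchynskyy. Partial optimality by pruning for MAP-inference with general graphical models. arXiv:1410.6641.

[2] P. L. Hammer, P. Hansen, B. Simeone. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Math. Program.* 28, 1984.

[3] J. Desmet, M. De Maeyer, B. Hazes, I. Lasters. The dead-end elimination theorem and its use in protein side-chain positioning. *Nature* 356, 1992.

[4] A. Shekhovtsov. Maximum persistency in energy minimization. arXiv:1404.3653.

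[5] A. Shekhovtsov, P. Swoboda, B. Savchynskyy. Maximum persistency via iterative relaxed inference in graphical models. arXiv:1508.07902.

[6] H. Lang, D. Sontag, A. Vijayaraghavan. Block stability for MAP inference. arXiv:1810.05305.

[7] A. S. Bandeira. Random Laplacian matrices and convex relaxations. arXiv:1504.03987.

[8] A. S. Bandeira. A note on probably certifiably correct algorithms. arXiv:1509.00824.

[9] I. Diakonikolas, S. B. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203.

[10] C. Mao, A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[11] A. S. Bandeira, D. Kunisky, A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

[12] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.

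[13] N. Ta-Shma. A simple proof of the isolation lemma. *ECCC*, 2015.

[14] A. J. Bray, M. A. Moore. Metastable states in spin glasses. *J. Phys. C* 13, 1980.

[15] Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.* 28, 2018.

[16] S. B. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.

[17] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[18] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.
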